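# Transient Analysis of Two Information-Geometric Flows Started with a Small Step-Size: Conjugate Gradient Plateaus and an $N^2$ Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The information-geometric optimization (IGO) flow with full covariance matrix is considered on positive definite quadratic functions in dimension $N\ge3$. Beyer found that its asymptotic time constant is of order $\sqrt N$, whatever the Hessian. It is shown that this law cannot be strengthened to a global running time bound. Two flows are treated: the exact flow with the logarithmic rank weights of CMA-ES and xNES, and Beyer's differential equation for truncation selection with ratio in $[1/4,1/2)$. Both are started with covariance matrix $\varepsilon^2I$. On a fixed generic instance and for $\varepsilon\to0$, the mean rests in turn near each nonterminal iterate of the conjugate gradient method. It does not leave the $k$th iterate before a time of order $k^2\ln(1/\varepsilon)$. On an explicit quadratic with condition number at most $4N^2$, and for every $\varepsilon$ below a fixed inverse power of $N$, halving the objective value takes time $\Omega(N^2\ln(1/\varepsilon))$.

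**Keywords**

Evolution Strategies, Information Geometry, Conjugate Gradients, Krylov Subspaces, Lower Bounds

## 1 Introduction

The IGO flow of Ollivier et al. (2017) models the rank-$\mu$ CMA-ES and xNES (Glasmachers et al., 2010) for infinite populations and small, equal learning rates. For isotropic mutations, its convergence on convex quadratics was proven by Akimoto et al. (2012) and Glasmachers (2012). Akimoto (2012) analyzed a related full-covariance algorithm with a different utility. Beyer (2014) solved the full-covariance flow asymptotically, assuming normally distributed fitness values. For optimal weights, and for truncation ratios near $1/2$, he found that the covariance matrix aligns with the inverse Hessian and that the optimizer is approached with a time constant of order $\sqrt N$. More recently, Kimura and Akimoto (2026) proved convergence for discrete-time truncation selection, under an assumption on the conditioning of the covariance matrices along the run.

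These results do not say how long a flow needs to reach its asymptotic regime when the initial step-size $\varepsilon$ is too small. Beyer's formulas suggest a short delay, because his Eq. (148) lets the whole covariance matrix grow exponentially on a slope, at a rate independent of $N$. One might therefore hope for a global running time of $\sqrt N$ times a logarithm. The general obstruction that is known, the bound of Ollivier et al. (2017) on the speed in the Fisher metric, is compatible with this hope.

However, Eq. (148) does not solve the differential equation from which it is derived. On a slope only one direction grows. This paper works out what that implies on quadratics in dimension $N\ge3$, for the two flows named in the abstract. There are two results.

* On a fixed generic instance and for $\varepsilon\to0$, the search distribution opens up along the Krylov subspaces of the Hessian. The mean has plateaus at the conjugate gradient (CG) iterates of Hestenes and Stiefel (1952), although the flow has neither a line search nor an evolution path. It needs time $\Omega(k^2\ln(1/\varepsilon))$ to get past $k$ of these plateaus (Theorem 1).
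* On an explicit quadratic, halving the objective takes time $\Omega(N^2\ln(1/\varepsilon))$ as soon as $\varepsilon$ is polynomially small in $N$ (Theorem 2). Thus a global time constant must be at least of the order of the number of distribution parameters.

Related phenomena are known in other settings. Quasi-Newton methods with exact line search reproduce CG on quadratics (Nazareth, 1979). Plateaus of logarithmic length occur in gradient flows with small initialization (Pesme and Flammarion, 2023). For the Kullback–Leibler objective on centered Gaussians, Sharon and Kuhnle (2026) showed that natural gradient paths exceed the Fisher distance by a factor $\Theta(\sqrt{\log N})$ in the worst case. The function in Theorem 2 is a version of the chain function of Nesterov (2004). His oracle lower bound does not apply here, since the flow uses the values of the objective on all of $\mathbb R^N$ at every instant.

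Section 2 introduces the flows. Section 3 shows that a certain Krylov determinant can only decay at a rate independent of $N$. Section 4 describes how the search distribution grows. The two theorems are derived in Sect. 5, and Sect. 6 concludes.

## 2 The Two Flows in a Nutshell

### 2.1 Utility Functions

The ellipsoid model
$$f(x)=\tfrac12(x-\hat x)^\top Q(x-\hat x),\qquad Q\succ0,\quad x\in\mathbb R^N,\quad N\ge3,$$
is to be minimized. Let $x\sim\mathcal N(m,C)$ have density $\varphi$. Write $F$, $\bar f$, $\sigma$ and $q_u$ for the distribution function, mean, standard deviation and $u$-quantile of $f(x)$. The IGO flow with local utility $W=\omega(f(x))$ reads
$$\dot m=\mathrm E[W(x-m)],\qquad \dot C=\mathrm E\big[W\big((x-m)(x-m)^\top-C\big)\big].\tag{1}$$
It is started at $m(0)=m_0$ and $C(0)=\varepsilon^2I$. Put $L=\ln(1/\varepsilon)$. Two utilities are considered.

**(LW) Logarithmic weights.** For $0<\vartheta<1$, let
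$$\omega(q)=\vartheta^{-1}\max\{0,\ln(\vartheta/F(q))\}.$$
This is the infinite-population form of the weights of Hansen (2006), Eq. (68) in Beyer (2014). The usual choice is $\vartheta=1/2$. The function $F$ is the true fitness distribution, and no normal approximation is made.

**(TS) Beyer's truncation equation.** For $1/4\le\vartheta<1/2$, let $h=\Phi^{-1}(1-\vartheta)$, where $\Phi$ is the standard normal distribution function, and let $c_\vartheta=\Phi'(h)/\vartheta$. Note that $0<h<1/\sqrt2$. Let
$$\omega(q)=c_\vartheta\Big[-\frac{q-\bar f}{\sigma}+\frac h2\Big(\frac{q-\bar f}{\sigma}\Big)^2\Big].$$
With this utility, (1) is exactly the system (133)–(135) that Beyer derived for truncation selection under the normality assumption.

In both cases $(\mathrm EW^2)^{1/2}\le w$ for a constant $w=w(\vartheta)$. For (LW) one has $\mathrm EW^2=2/\vartheta$. For (TS) one uses $\mathrm E(f-\bar f)^4\le15\sigma^4$ (Kimura and Akimoto, 2026, Lemma 4). The Cauchy–Schwarz inequality gives, for every $v$,
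$$|v^\top\dot Cv|\le\sqrt2\,w\,v^\top Cv,\qquad |v^\top\dot m|\le w\,(v^\top Cv)^{1/2}.\tag{2}$$
The right-hand side of (1) is continuous, so solutions exist for all $t\ge0$. Everything below holds for every solution.

Both utilities are *convex* functions of the fitness. For (LW) this holds because $F$ is log-concave, being a marginal of the log-concave function $\varphi(x)\mathbf 1\{f(x)\le q\}$ (Prékopa, 1973).

### 2.2 The Linear Fitness Case

On a linear function with gradient $a$, flow (TS) becomes $\dot C=\varkappa\,Caa^\top C/(a^\top Ca)$ with $\varkappa=c_\vartheta h$. This is Beyer's Eq. (146b). Insertion shows that its solution is
$$C(t)=C_0+(\mathrm e^{\varkappa t}-1)\frac{C_0aa^\top C_0}{a^\top C_0a}.$$
It agrees with his Eq. (148), $C(t)=C_0\mathrm e^{\varkappa t}$, only after multiplication by $a$. His formula for the mean is therefore correct, but the growth of $C$ has rank one.

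### 2.3 Exact Equations on the Ellipsoid Model

The flow (1) is affinely invariant. After the substitution $x\mapsto Q^{1/2}(x-\hat x)$, which is used in all proofs, the mean is called $z$ and
$$f(x)=\tfrac12|x|^2,\qquad z(0)=z_0=Q^{1/2}(m_0-\hat x),\qquad C(0)=\varepsilon^2Q.$$
Let $P=C^{-1}$. Two forms of the flow will be needed.

For the first form, fix a time and an orthonormal eigenbasis of $C$, with eigenvalues $c_i$. Let $Y$ be a standard exponential variate. For a function $\chi$ of the fitness, put
$$\langle\chi\rangle=\mathrm E\chi(f(x)),\qquad (D_i\chi)(q)=\chi(q)-\mathrm E\chi(q+c_iY).$$
The operators $D_i$ commute, and
$$\mathrm E[(x_i-z_i)\chi(f)]=-z_i\langle D_i\chi\rangle,\tag{3}$$
$$\mathrm E\big[\big((x_i-z_i)(x_j-z_j)-\delta_{ij}c_i\big)\chi(f)\big]=-\delta_{ij}c_i\langle D_i\chi\rangle+z_iz_j\langle D_iD_j\chi\rangle,\tag{4}$$
$$c_jD_i-c_iD_j=(c_j-c_i)D_iD_j.\tag{5}$$
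To see this, take $\chi(q)=\mathrm e^{-sq}$. Then $D_i$ is multiplication by $sc_i/(1+sc_i)$. The Gaussian tilted by $\mathrm e^{-sf}$ has independent coordinates with means $z_i/(1+sc_i)$ and variances $c_i/(1+sc_i)$. This gives (3)–(5) for exponentials. Each side of these identities integrates $\chi$ against a finite signed measure, so the general case follows from uniqueness of Laplace transforms.

With $a_i=\langle D_i\omega\rangle$ and $a_{ij}=\langle D_iD_j\omega\rangle$, the flow becomes
$$\dot z_i=-a_iz_i,\qquad \dot C_{ij}=-\delta_{ij}c_ia_i+z_iz_ja_{ij}.\tag{6}$$

For the second form, note that $\dot P=-\int W\nabla^2\varphi\,dx$ and $\nabla^2W=\omega'(f)I+\omega''(f)xx^\top$. Hence
$$\boxed{\dot P=\alpha I-G,}\qquad \alpha=\langle-\omega'\rangle,\quad G=\int xx^\top\nu(dx),\quad \nu(dx)=\omega''(f)\varphi\,dx.\tag{7}$$
By convexity, $\nu$ is a positive measure and $G\succeq0$.

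For (LW), derivatives are taken in the sense of distributions, and $\nu$ has a surface part on $\{f=q_\vartheta\}$. The origin causes no difficulty. Indeed, $F(q)/q^{N/2}$ is smooth and positive on $[0,\infty)$, so near $0$ the function $W$ is a multiple of $\ln|x|$ plus a smooth function. Its Hessian is integrable there and has no atom, since $N\ge3$.

For (TS), $\omega''$ is a constant $\beta$, and direct calculation gives
$$\sigma^2=z^\top Cz+\tfrac12\operatorname{Tr}C^2,\quad \alpha=\frac{c_\vartheta}\sigma,\quad\beta=\frac{c_\vartheta h}{\sigma^2},\quad a_i=\alpha c_i-\beta c_i^2,\quad a_{ij}=\beta c_ic_j.\tag{8}$$

For both flows, $0\le a_i\le\alpha c_i$. For (LW) this holds because $\omega$ is convex and nonincreasing. For (TS) it follows from $c_i\le\sqrt2\sigma$, which gives $\beta\|C\|\le\alpha$. Therefore
$$|z(t)|\ \text{is nonincreasing},\qquad |P\dot z|\le\alpha|z|.\tag{9}$$

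## 3 On the Dynamics of the Krylov Determinant

With $p_i=1/c_i$, define
$$H=\det[z,Pz,\dots,P^{N-1}z]^2=\prod_iz_i^2\prod_{i<j}(p_i-p_j)^2.\tag{10}$$
This is the squared controllability determinant of linear systems theory (Kailath, 1980). It does not change when a multiple of $I$ or of $zz^\top$ is added to $P$. In view of (7), one may expect it to vary slowly.

### 3.1 Derivation of the Differential Equation

While $H>0$, the eigenvalues are simple and the eigenbasis is differentiable. First-order perturbation theory applied to (6) gives, in the moving eigenbasis,
$$\dot p_i=\frac{a_i}{c_i}-\frac{z_i^2a_{ii}}{c_i^2},\qquad \frac{d}{dt}\ln z_i^2=-2a_i+2\sum_{j\ne i}\frac{z_j^2a_{ij}}{c_i-c_j}.$$
Insert this into
$$\frac d{dt}\ln H=\sum_i\frac d{dt}\ln z_i^2+\sum_{i\ne j}\frac{\dot p_i-\dot p_j}{p_i-p_j},$$
where sums over $i\neq j$ run over ordered pairs. By (5), $(a_i/c_i-a_j/c_j)/(p_i-p_j)=a_{ij}$. For a given pair, the terms containing $z_j^2$ add up to
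$$\frac{2z_j^2}{c_j}\,\frac{c_ia_{jj}-c_ja_{ij}}{c_j-c_i}=-\frac{2z_j^2}{c_j}\langle D_iD_j^2\omega\rangle,$$
again by (5). With $\psi_i=D_i\omega$ one obtains
$$\frac d{dt}\ln H=\sum_i\Big[-2\langle\psi_i\rangle+\sum_{j\ne i}\langle D_j\psi_i\rangle-2\sum_{j\ne i}\frac{z_j^2}{c_j}\langle D_j^2\psi_i\rangle\Big].\tag{11}$$

### 3.2 A Dimension-Free Decay Rate

**Lemma 1 (Slow decay of the Krylov determinant).** *Let $A=176/\vartheta$ for (LW) and $A=c_\vartheta/h$ for (TS). Then*
$$\boxed{H(t)\ge H(0)\,\mathrm e^{-At}.}$$

*Proof.* It suffices to bound (11) from below by $-A$ whenever $H>0$. For (TS) the third differences vanish, and (8) turns (11) into
$$-2\alpha\operatorname{Tr}C+\beta(\operatorname{Tr}C)^2+\beta\operatorname{Tr}C^2\ge-\alpha^2/\beta=-A.$$

Consider (LW). Each $\psi_i$ is continuous, nonnegative and nonincreasing on $(0,\infty)$, and it vanishes beyond $q_\vartheta$. Thus $\psi_i=\int_0^{q_\vartheta}\mathbf 1_q\,(-d\psi_i(q))$, where $\mathbf 1_q$ is the indicator of $[0,q]$. For fixed $q\in(0,q_\vartheta)$ put
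$$\ell=-\ln F(q),\qquad\lambda=\frac{F'(q)}{F(q)},\qquad r_j=1-\frac{\mathrm EF(q-c_jY)}{F(q)}\in[0,1],\qquad r=\sum_jr_j.$$
Then $\langle D_j\mathbf 1_q\rangle=F(q)r_j$. Log-concavity gives $F(q)F(q-s-s')\le F(q-s)F(q-s')$ and $F(q-s)\le F(q)\mathrm e^{-\lambda s}$ for $s,s'\ge0$. Consequently
$$\langle D_j^2\mathbf 1_q\rangle\le F(q)r_j^2,\qquad r_j\ge\frac{\lambda c_j}{1+\lambda c_j}.\tag{12}$$

Let $\xi=C^{-1/2}(x-z)$ and $v=\mathrm E[\xi\mid f\le q]$. By (3), $|v|^2=\sum_jz_j^2r_j^2/c_j$. Jensen's inequality gives
$$\mathrm e^{|v|^2}\le\mathrm E[\mathrm e^{v^\top\xi}\mid f\le q]\le\mathrm e^{|v|^2/2+\ell},$$
so $|v|^2\le2\ell$. Use also $\sum_{j\ne i}r_j\ge r-1$, and write $\psi=\sum_i\psi_i$. Then (11) yields
$$\frac d{dt}\ln H\ge\int_0^{q_\vartheta}\mathrm e^{-\ell}\big(r-4(1+\ell)\big)\,(-d\psi(q)).\tag{13}$$

It remains to compare $r$ with $\psi$. By convexity and nonnegativity of $\omega$, and by (12),
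$$\vartheta\psi_j(q)\le\min\{\lambda c_j,\ell\}\le(1+\ell)\frac{\lambda c_j}{1+\lambda c_j}\le(1+\ell)r_j.$$
Thus $y=\vartheta\psi(q)$ satisfies $y\le(1+\ell)r$. The integrand in (13) can therefore be negative only if $1+\ell\ge k(y):=\max\{1,\sqrt y/2\}$. Since $k\mathrm e^{1-k}$ decreases for $k\ge1$, the integrand is at least $-4k(y)\mathrm e^{1-k(y)}$. Changing variables to $y$ gives
$$\frac d{dt}\ln H\ge-\frac4\vartheta\int_0^\infty k(y)\mathrm e^{1-k(y)}dy=-\frac{176}\vartheta.\qquad\square$$

## 4 On the Growth of the Search Distribution

Fix $0<\delta<|z_0|$, and let $T\le\infty$ be the first time at which $|z|=\delta$. Choose
$$\Lambda\ge\max\{N,\|Q\|,\|Q^{-1}\|,|z_0|,1/\delta\}.$$
The notation $X\lesssim X'$ means $X\le\Lambda^KX'$ with an exponent $K$ that depends only on $\vartheta$. Throughout this section it is assumed that $\varepsilon\le\Lambda^{-K_0}$ for a sufficiently large $K_0(\vartheta)$. Put
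$$\kappa=\varepsilon^{1/6},\qquad\zeta=\kappa^{1/36}.$$

### 4.1 The Precision Matrix Is Almost Monotone

Let $g=-d\bar f/dt=-\operatorname{Cov}(W,f)$ and $b=\operatorname{Tr}G$. It is proven in Appendix A that, for both flows and $t\le T$,
$$g\gtrsim\|C\|,\qquad bg^2\gtrsim1,\qquad\alpha^2\lesssim b\,(1+\|P\|^{1/2}).\tag{14}$$
In particular $\bar f=(|z|^2+\operatorname{Tr}C)/2$ decreases, and
$$\mathrm E|x|^2\lesssim1,\qquad\int_0^T\|C\|\,dt\lesssim\int_0^Tg\,dt\lesssim1.\tag{15}$$
Integrating (7) gives
$$B(t):=\varepsilon^2P(t)=Q^{-1}+\eta(t)I-S(t),\qquad\eta(t)=\varepsilon^2\int_0^t\alpha,\qquad S(t)=\varepsilon^2\int_0^tG.$$

**Lemma 2 (A priori bounds).** *One has $T\lesssim\varepsilon^{-2/3}$, $\eta(T)\lesssim\kappa$ and $\operatorname{Tr}S(T)\lesssim1$. Moreover, $\|B\|\le\Lambda+1$ on $[0,T]$.*

*Proof.* Let $t\le T$ be finite with $\eta(t)\le1$. Since $B\succ0$ and $S\succeq0$, both matrices have norm at most $\Lambda+1$ on $[0,t]$. Hence $\int_0^tb\lesssim\varepsilon^{-2}$. By (14), (15) and Hölder's inequality,
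$$t\lesssim\int_0^t(bg^2)^{1/3}\lesssim\varepsilon^{-2/3},\qquad \eta(t)\lesssim\varepsilon^{3/2}\Big(t\int_0^tb\Big)^{1/2}\lesssim\varepsilon^{1/6}.$$
The last bound is below $1$, so by continuity the estimates hold up to $T$. $\square$

It is convenient to replace $B$ by
$$M(t)=Q^{-1}+\eta(T)I-S(t).$$
This matrix is nonincreasing in $t$, and $B\preceq M\preceq B+\eta(T)I$.

### 4.2 Where Precision Is Lost

The decrease of $M$ is recorded by the measure
$$\rho(dt,dx)=\varepsilon^2|x|^2\nu_t(dx)\,dt\quad\text{on }[0,T]\times\mathbb R^N.$$
Its total mass is $\operatorname{Tr}S(T)\lesssim1$.

**Lemma 3 (Localization).**

(i) *For $t\le T$, $(z(t)-z_0)^\top M(t)(z(t)-z_0)\lesssim\kappa$.*

(ii) *$\int|x|^2d\rho\lesssim1$ and $\int(x-z_0)^\top M(t)(x-z_0)\,d\rho\lesssim\kappa$.*

(iii) *If $y\in\mathbb R^N$, $R\le1$ and $\varepsilon\le r\le R/4$, then*
$$\rho\{(t,x):|x-y|\le r,\ |z(t)-y|\ge R\}\lesssim(r^{1/4}+\kappa)/R^3.$$

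*Proof.* For $v=z-z_0$, Eqs. (7) and (9) give
$$\frac d{dt}v^\top Pv\le2\alpha|v||z|+\alpha|v|^2\lesssim\alpha.$$
Integration and Lemma 2 prove (i).

*Flow (TS).* Here $\nu=\beta\varphi\,dx$ and $b=\beta\,\mathrm E|x|^2$. Gaussian variates with arbitrary means satisfy $\mathrm EX^2X'^2\le3\,\mathrm EX^2\,\mathrm EX'^2$. Hence $\int\chi|x|^2d\nu\le3b\,\mathrm E\chi$ for every sum $\chi$ of squares of affine functions. Claim (ii) now follows from (15), (i) and
$$\operatorname{Tr}(MC)\le N\varepsilon^2+\eta(T)\operatorname{Tr}C\lesssim\kappa.$$
Furthermore, $b\operatorname{Tr}C\lesssim\beta\|C\|\le\alpha$, so $\int|x-z(t)|^2d\rho\lesssim\kappa$. Markov's inequality gives (iii).

*Flow (LW).* By Markov's inequality $q_\vartheta\le\bar f/(1-\vartheta)$. So $W$ and $\nu$ are supported where $|x|\lesssim1$, which proves the first part of (ii).

Let $\chi\ge0$ be smooth. Testing $\Delta W=\omega''|x|^2+N\omega'$ against $\chi\varphi$ gives
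$$\int\chi|x|^2d\nu\le w\Big(\mathrm E\Big|\frac{\Delta(\chi\varphi)}\varphi\Big|^2\Big)^{1/2}+N\alpha\sup_{\operatorname{supp}W}\chi.\tag{16}$$
With $\xi=C^{-1/2}(x-z)$, and since $\|P\|\lesssim\varepsilon^{-2}$,
$$|\Delta(\chi\varphi)|/\varphi\lesssim|\Delta\chi|+\varepsilon^{-1}|\nabla\chi||\xi|+\varepsilon^{-2}\chi\,(1+|\xi|^2).\tag{17}$$

For (ii), take $\chi=(x-z)^\top B(x-z)=\varepsilon^2|\xi|^2$. Then (17) is $\lesssim1+|\xi|^4$, and (16) yields $\int\chi\,d\rho\lesssim\varepsilon^2T+\eta(T)\lesssim\kappa$. Together with (i), the bounded support and $M\preceq B+\eta(T)I$, this proves (ii).

For (iii), take a bump function $0\le\chi\le1$ that equals $1$ for $|x-y|\le r$ and $0$ for $|x-y|\ge2r$, with $|\nabla\chi|\lesssim r^{-1}$ and $|\Delta\chi|\lesssim r^{-2}$. Since $r\ge\varepsilon$, (16), (17) and the Cauchy–Schwarz inequality give
$$\varepsilon^2\int\chi|x|^2d\nu\lesssim\Pr[|x-y|\le2r]^{1/4}+\varepsilon^2\alpha.$$
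Suppose that $|z-y|\ge R$, and let $u\le\|C\|$ be the variance of $x$ in the direction of $z-y$. Projection on this direction shows that
$$\Pr[|x-y|\le2r]\le4r\,u^{-1/2}\mathrm e^{-R^2/(8u)}\lesssim r\,u^4/R^9.$$
Taking the fourth root and integrating over such times, with (15), proves (iii). $\square$

### 4.3 One Direction at a Time

Let $\mu_1(t)\le\dots\le\mu_N(t)$ be the eigenvalues of $M(t)$, and put $\mu_{N+1}=\infty$. They are continuous and nonincreasing, and $\mu_1(0)\ge1/\Lambda$. Choose an ordered eigenbasis for each $t$, and let $V_j(t)$ be the span of its first $j$ vectors. For $t'\le t$ and every $v$,
$$\operatorname{dist}(v,V_j(t))^2\le v^\top M(t')v/\mu_{j+1}(t).\tag{18}$$

For subspaces of equal dimension, let $d(V,V')$ be the largest distance of a unit vector of $V$ from $V'$. It equals the norm of the difference of the two orthogonal projections, so it is a metric.

Let $n$ be the number of eigenvalues of $M(T)$ that are at most $\sqrt\kappa$. For $1\le j\le n$, let $s_j$ be the first time at which $\mu_j=\sqrt\kappa$. Put $s_0=0$, $s_{n+1}=T$ and $V_j=V_j(s_j)$.

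**Lemma 4 (Approximate Krylov flag).** *For $0\le j\le n$ one has $\mu_{j+1}(s_j)\ge1/(2\Lambda)$, and the following hold.*

(a) *If $s_j\le t\le s_{j+1}$, then $d(V_j(t),V_j)\lesssim\zeta$ and $\operatorname{dist}(z(t)-z_0,V_j)\lesssim\zeta$.*

(b) *If $j<n$, then $Qz_0$ has distance $\lesssim\zeta$ from $V_{j+1}$. So do $v$ and $Qv$ for every unit vector $v\in V_j$.*

*Proof.* *Step 1: the range of $S$.* Fix $t$ and $0\le j<N$. Let $U=\operatorname{span}(z_0)+V_j(t)$, let $\Pi$ be the projection on $U^\perp$, and write $\mu=\mu_{j+1}(t)$. The claim is that
$$\operatorname{Tr}(\Pi S(t))\lesssim(\kappa/\mu)^{1/9}.\tag{19}$$
This is trivial for $\mu<\kappa$. Otherwise let $R=1/\Lambda$ and $r=(\kappa/\mu)^{4/9}R/4$. Then $r\ge\varepsilon$, because $\mu\lesssim1$.

The left side of (19) is the integral of $|\Pi x|^2/|x|^2$ with respect to $\rho$ over times up to $t$. By Lemma 3(iii) with $y=0$, the region $|x|\le r$ contributes $\lesssim r^{1/4}+\kappa$. Elsewhere use $|\Pi x|\le\operatorname{dist}(x-z_0,V_j(t))$. By (18) and Lemma 3(ii), this region contributes $\lesssim\kappa/(\mu r^2)$. Both contributions satisfy (19).

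*Step 2: a spectral gap.* For $1\le j<N$ and every $t\le T$,
$$\mu_{j+1}(t)<1/(2\Lambda)\quad\Longrightarrow\quad\mu_j(t)\lesssim\kappa.\tag{20}$$
Indeed, by counting dimensions, $V_{j+1}(t)$ contains a unit vector $v$ orthogonal to $z_0$ and to $V_{j-1}(t)$. Then
$$v^\top S(t)v\ge v^\top Q^{-1}v-v^\top M(t)v\ge1/(2\Lambda),$$
and (19) with index $j-1$ gives (20). At time $s_j$ one has $\mu_j=\sqrt\kappa$, so the conclusion of (20) fails. Hence $\mu_{j+1}(s_j)\ge1/(2\Lambda)$. For $j=0$ and $j=N$ this inequality is immediate.

*Step 3: proof of (a).* On $[s_j,s_{j+1}]$ one has $\mu_{j+1}\ge\sqrt\kappa$. The claim on subspaces is trivial for $j\in\{0,N\}$. For other $j$, if $\mu_{j+1}(t)\ge1/(4\Lambda)$, then (18) gives $d(V_j,V_j(t))^2\lesssim\sqrt\kappa$.

If $\mu_{j+1}(t)<1/(4\Lambda)$, choose $t'\in[s_j,t]$ with $\mu_{j+1}(t')=1/(4\Lambda)$. The previous case applies at $t'$. Also $\mu_j(t')\lesssim\kappa$ by (20), so (18) gives $d(V_j(t'),V_j(t))^2\lesssim\sqrt\kappa$. The triangle inequality proves the first claim. The claim on $z(t)$ follows from it, Lemma 3(i) and (18).

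*Step 4: proof of (b).* Take $t=s_{j+1}$ in Step 1. For a unit vector $v\in V_{j+1}$,
$$Q^{-1}v=M(t)v-\eta(T)v+S(t)v.$$
The first two terms have norm $\lesssim\sqrt\kappa$. By (19),
$$|\Pi S(t)v|\le\big(\|S(t)\|\operatorname{Tr}(\Pi S(t))\big)^{1/2}\lesssim\zeta.$$
Thus $\operatorname{dist}(v,QU)\lesssim\zeta$. Since $\dim QU\le j+1$, the dimensions must be equal and $d(V_{j+1},QU)\lesssim\zeta$. The symmetry of $d$, together with (a), gives the claims on $Qz_0$ and $QV_j$. The claim on $V_j$ follows from (a) and $V_j(t)\subset V_{j+1}$. $\square$

The proof uses no induction on $j$, so the errors do not accumulate. This is why a polynomially small $\varepsilon$ will suffice.

The times $s_j$ can now be bounded from below. Put
$$H_0=\det[z_0,Q^{-1}z_0,\dots,Q^{1-N}z_0]^2=\varepsilon^{2N(N-1)}H(0).$$
At time $s_j$, the matrix $B$ has $j$ eigenvalues in $(0,\varepsilon^{1/12}]$, and all its eigenvalues are at most $\Lambda^2$. Every *pair* of small eigenvalues contributes a small factor to (10). Therefore
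$$\varepsilon^{2N(N-1)}H(s_j)\le\Lambda^{2N^2}\varepsilon^{j(j-1)/12}.$$
If $H_0>0$, Lemma 1 yields
$$\boxed{A\,s_j\ge\frac{j(j-1)}{12}L+\ln H_0-2N^2\ln\Lambda\qquad(1\le j\le n).}\tag{21}$$

## 5 On the Time Evolution on the Ellipsoid Model

### 5.1 Conjugate Gradient Plateaus

Let $g_0=Q(m_0-\hat x)$ be the initial gradient in the original coordinates. The $k$th CG iterate $x^{(k)}$ minimizes $f$ over $m_0+\operatorname{span}(g_0,\dots,Q^{k-1}g_0)$, with $x^{(0)}=m_0$. In the transformed coordinates it is the point $z^{(k)}$ of least norm in $z_0+\mathcal K_k$, where
$$\mathcal K_k=\operatorname{span}(Qz_0,\dots,Q^kz_0).$$
Call $(Q,m_0)$ *generic* if $g_0,\dots,Q^{N-1}g_0$ are linearly independent. Almost every instance is generic. For such instances $H_0>0$ and $z^{(N-1)}\ne0$.

**Theorem 1 (IGO passes through the CG iterates).** *Consider flow (LW) or (TS). There is $c=c(\vartheta)>0$ with the following property. Fix $N\ge3$ and a generic instance. For all sufficiently small $\varepsilon$ there are times*
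$$0<t_0<s_1<t_1<s_2<\dots<t_{N-1}<s_N$$
*such that, for $k=0,\dots,N-1$,*

1. *$\sup_{t_k\le t\le s_{k+1}}|m(t)-x^{(k)}|\to0$ as $\varepsilon\to0$;*
2. *$s_{k+1}-t_k\ge c\ln(1/\varepsilon)$;*
3. *$s_{k+1}\ge c\,(k+1)^2\ln(1/\varepsilon)$.*

*In particular, $f(m(t))\ge f(x^{(k)})-o(1)$ for all $t\le c(k+1)^2\ln(1/\varepsilon)$.*

*Proof.* Apply Sect. 4 with $\delta=|z^{(N-1)}|/2$. Constants in $O(\cdot)$ may depend on the instance.

By Lemma 4(b) and induction, $Qz_0,\dots,Q^jz_0$ lie within $O(\zeta)$ of $V_j$. These vectors are independent, so $d(V_j,\mathcal K_j)=O(\zeta)$ for $j\le n$. If $n<N$, Lemma 4(a) would give $\delta=|z(T)|\ge|z^{(N-1)}|-O(\zeta)$, which is false for small $\varepsilon$. Hence $n=N$.

Choose $t_k\in(s_k,s_{k+1})$ with $\mu_{k+1}(t_k)=1/(4\Lambda)$. Let $\rho_k$ be the restriction of $\rho$ to times in $[s_k,t_k]$. Its mass is $\operatorname{Tr}(M(s_k)-M(t_k))\ge1/(4\Lambda)$. Lemma 3(ii) and (18) give
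$$\int|x|^2d\rho_k=O(1),\qquad\int\operatorname{dist}(x-z_0,V_k(t_k))^2d\rho_k=O(\kappa).$$
With $\Pi_k$ the projection on $V_k$, one also has
$$\int\frac{|\Pi_kx|^2}{|x|^2}d\rho_k=\operatorname{Tr}\big(\Pi_k(M(s_k)-M(t_k))\big)\le k\sqrt\kappa.$$
Both $V_k$ and $V_k(t_k)$ are within $O(\zeta)$ of $\mathcal K_k$. By Markov's inequality, at least half of the mass of $\rho_k$ therefore lies on points $x$ within $O(\zeta)$ of both $z_0+\mathcal K_k$ and $\mathcal K_k^\perp$. Such points satisfy $|x-z^{(k)}|=O(\zeta)$.

Now apply Lemma 3(iii) with $y=z^{(k)}$, with $r$ a sufficiently large constant multiple of $\zeta$, and with $R=\zeta^{1/16}$. Its right-hand side tends to zero. So $|z(t)-z^{(k)}|<R$ for some $t\in[s_k,t_k]$.

By (9), $|z(t)|\le|z^{(k)}|+R$ for all $t\ge t_k$. Up to time $s_{k+1}$, Lemma 4(a) shows that the component of $z(t)$ in $\mathcal K_k^\perp$ is $z^{(k)}+O(\zeta)$. By Pythagoras, its component in $\mathcal K_k$ is $O(\sqrt R)$. This proves claim 1.

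Between $t_k$ and $s_{k+1}$, the $(k+1)$st eigenvalue of $B$ falls from at least $1/(8\Lambda)$ to at most $\varepsilon^{1/12}$. By (2) and the min-max principle, its logarithm changes at rate at most $\sqrt2w$. This proves claim 2, and also claim 3 for $k=0$. For $k\ge1$, claim 3 follows from (21). The last assertion follows from (9). $\square$

### 5.2 A Lower Bound for Polynomially Small Step-Sizes

Theorem 1 fixes $N$ before $\varepsilon$ tends to zero. To obtain a bound that is uniform in $N$, consider
$$f_N(x)=\tfrac12\sum_{i=1}^N(x_i-x_{i+1}-1)^2,\qquad x_{N+1}:=0,\qquad m_0=0.\tag{22}$$
Its minimum is $0$, attained at $\hat x_i=N+1-i$. Furthermore $f_N(0)=N/2$ and $g_0=-e_1$. The Hessian is $Q=D^\top D$, where $D$ has $1$ on the diagonal and $-1$ on the superdiagonal. Hence $\det Q=1$, $\|Q\|\le4$ and $\|Q^{-1}\|\le N^2$.

**Theorem 2 (Quadratic lower bound).** *Consider flow (LW) or (TS) on (22), and let $A$ be the constant of Lemma 1. There is $K=K(\vartheta)$ such that, for all $N\ge3$ and $0<\varepsilon\le N^{-K}$,*
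$$\boxed{f_N(m(t))>\tfrac12f_N(m_0)\quad\text{for all}\quad t<\frac{N^2\ln(1/\varepsilon)}{100A}.}$$

*Proof.* Apply Sect. 4 with $|z_0|=\sqrt N$, $\delta=\sqrt{N/2}$ and $\Lambda=N^2$. Then $T$ is the time at which the objective is halved. The main task is to show that $n\ge N/2$.

Put $J=2I-Q$, $y_i=Q^{1/2}e_i$ and $y_0=y_1$. Then $\|J\|\le2$, $y_1=-Qz_0$, and
$$y_{i+1}=Jy_i-y_{i-1}\quad(1\le i<N),\qquad\mathcal K_j=\operatorname{span}(y_1,\dots,y_j).$$
Let $v_0=v_1$ be the projection of $y_1$ on $V_1$ (if $n\geq1$). For $1\le i<n$, let $v_{i+1}$ be the projection of $Jv_i-v_{i-1}$ on $V_{i+1}$. By Lemma 4(b), $|v_1-y_1|\lesssim\zeta$, and the $v_i$ obey the recurrence of the $y_i$ up to defects of norm $\lesssim\zeta\max_i|v_i|$.

In this recurrence, errors are propagated by the Chebyshev polynomials of the second kind evaluated at $J/2$. The same device is used in the stability analysis of the Lanczos method, see Musco et al. (2018). The polynomial of degree $k$ has norm at most $k+1$. Thus $E=\max_{i\le n}|v_i-y_i|$ satisfies $E\lesssim\zeta(1+E)$, and so $E\lesssim\zeta$.

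By at most $N$ successive projections and Lemma 4(b), each $v_i$ is within distance $\lesssim\zeta$ of $V_n$. A unit vector of $\mathcal K_n$ has a coefficient vector of norm at most $N$ in the basis $y_1,\dots,y_n$. It follows that $d(\mathcal K_n,V_n)\lesssim\zeta$, which is also trivially true for $n=0$. Lemma 4(a) now gives
$$\operatorname{dist}(z(T),z_0+\mathcal K_n)\lesssim\zeta.$$

On $\operatorname{span}(e_1,\dots,e_n)$, the last $N-n$ squares in (22) equal $1$. So every point of $z_0+\mathcal K_n$ has squared norm at least $N-n$. For $K$ large this implies $N-n<N/2+1/2$, that is, $n\ge N/2$. In particular $n\ge2$ and $n(n-1)\ge N^2/8$.

Finally, the matrix $[e_1,Qe_1,\dots,Q^{N-1}e_1]$ is triangular with diagonal entries $\pm1$. Since $z_0=-Q^{-1/2}e_1$ and $\det Q=1$, this gives $H_0=1$. By (21),
$$AT\ge As_n\ge\frac{N^2L}{96}-4N^2\ln N\ge\frac{N^2L}{100},$$
provided that $K\ge9600$. $\square$

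### 5.3 Discussion

The delay in Theorem 2 is not forced by the Fisher geometry. One can go from $\mathcal N(0,\varepsilon^2I)$ to $\mathcal N(\hat x,\varepsilon^2I)$ by stretching the distribution along $\hat x$ to standard deviation $|\hat x|$, translating it, and shrinking it again. This path has Fisher length $1+2\sqrt2\ln(|\hat x|/\varepsilon)=O(L)$. An argument based only on bounded Fisher speed therefore misses the whole factor $N^2$.

Ill-conditioning is not required for the delay either. Generic instances exist with condition number arbitrarily close to $1$. By Theorem 1, each of them needs time $\Omega(N^2L)$, as $\varepsilon\to0$, to reach any fixed value below $f(x^{(N-1)})$. The condition number of (22) serves to make the delay visible already at relative accuracy $1/2$.

## 6 Conclusions

Beyer's time constant of order $\sqrt N$ describes the limit $t\to\infty$ from a fixed initial state, and the present results do not contradict it. They show that, for the flows (LW) and (TS), it cannot be made uniform in the initial step-size. Any running time bound of the form $\tau(N)\ln(1/\varepsilon)$ plus terms independent of $\varepsilon$, valid on all ellipsoids, must have $\tau(N)=\Omega(N^2)$. Two effects combine to produce this. Progress beyond the $k$th CG iterate requires more than $k$ enlarged directions, and each pair of such directions costs time of order $\ln(1/\varepsilon)$ through the Krylov determinant.

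The analysis has limitations. No matching upper bound has been proven, so the true cost may be larger still. The exponent $K$ in Theorem 2 is large and has not been optimized. For truncation selection the results concern Beyer's equation. The exact step utility is not convex and is not covered. Finally, the flows have infinite populations, equal learning rates and no separate step-size control. The bounds therefore do not apply to the complete CMA-ES, whose global step-size enlarges all directions at once.

## A Derivation of Eq. (14)

Throughout, $|z|\ge\delta\ge1/\Lambda$.

**Flow (TS).** Equations (6) and (8) give
$$g=\alpha\sigma^2-\beta\Big(\tfrac32\sum_ic_i^2z_i^2+\tfrac12\sum_ic_i^3\Big).$$
Put $s^2=\frac12\operatorname{Tr}C^2\le\sigma^2$. Since $c_i\le\sqrt2s$, the bracket is at most $\sqrt2\,s(3\sigma^2-s^2)/2\le\sqrt2\sigma^3$. Hence $g\ge(1-\sqrt2h)c_\vartheta\sigma$. All three inequalities follow from this, $\|C\|\le\sqrt2\sigma$ and $b\ge\beta\delta^2$.

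**Flow (LW).** First, the Laplace transform of $f$ satisfies
$$\mathrm E\,\mathrm e^{-sf}=\prod_i(1+sc_i)^{-1/2}\exp\Big(-\frac{sz_i^2}{2(1+sc_i)}\Big)\le\frac1{|z|\sqrt s\,(1+s/\|P\|)}.$$
To obtain the bound, keep the prefactor belonging to the largest $c_i$ and two other prefactors. Then use $\sqrt y\,\mathrm e^{-y/2}\le1$ with $y=s|z|^2/(1+s\|C\|)$. Integration over $s$, and the inequality $F(q)\le\mathrm e\,\mathrm E\,\mathrm e^{-f/q}$, give respectively
$$\mathrm E[1/f]\le\pi\|P\|^{1/2}/|z|,\qquad q_{\vartheta/2}\gtrsim1.\tag{23}$$

Second, put $\lambda=F'/F$. Then $\vartheta\omega''$ has density $-\lambda'$ on $(0,q_\vartheta)$ and an atom of mass $\lambda(q_\vartheta)$ at $q_\vartheta$. Therefore
$$\vartheta b=-\int_0^{q_\vartheta}qF\,(\lambda^2)'\,dq+2(qF\lambda^2)\big|_{q_\vartheta}\ge\int_0^{q_\vartheta}q\lambda^2\,dF.\tag{24}$$
The inequality is an integration by parts. The boundary term at $0$ vanishes because $qF\lambda^2=O(q^{N/2-1})$. Since $\vartheta\alpha=\int_0^{q_\vartheta}\lambda\,dF$, the Cauchy–Schwarz inequality gives $\alpha^2\le\vartheta^{-1}b\,\mathrm E[1/f]$. With (23), this is the third inequality in (14).

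Third, let $\Delta=q_\vartheta-q_{\vartheta/2}$, and let $(\tilde W,\tilde f)$ be an independent copy of $(W,f)$. Symmetrization, as in Kimura and Akimoto (2026, Proposition 1), gives $g=\frac12\mathrm E[(W-\tilde W)(\tilde f-f)]$ with a nonnegative integrand. Keep only the event that one fitness value is below $q_{\vartheta/2}$ and the other is above $q_\vartheta$. This yields
$$g\ge\tfrac12(1-\vartheta)(\ln2)\,\Delta.\tag{25}$$

Now condition on all eigencoordinates except one of variance $\|C\|$. The event $q_{\vartheta/2}<f\le q_\vartheta$ confines that coordinate to a set of length at most $2\sqrt{2\Delta}$. Hence $\vartheta/2\le2\sqrt{\Delta/(\pi\|C\|)}$. With (25), this is the first inequality in (14).

Finally, (24), $\lambda\ge F'$ and Hölder's inequality give
$$\vartheta b\ge q_{\vartheta/2}\int_{q_{\vartheta/2}}^{q_\vartheta}(F')^3dq\ge q_{\vartheta/2}\,\frac{(\vartheta/2)^3}{\Delta^2}.$$
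With (23) and (25), this is the second inequality in (14). $\square$
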